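# Minimax Rates for Intermediate CoVaR and CoES near a Regular Copula, and Sharp Bounds for Their Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Value-at-Risk (CoVaR) and the Conditional Expected Shortfall (CoES) measure the loss of an institution when the financial system is in distress. Zhong and Hou (2025) estimate both at the level $1-k/n$ and normalize the errors by $k^{3/2}/n$. The coefficient of their Gaussian limit vanishes for every tail copula, so the true rate remains undetermined.

We find the minimax rates over a second-order neighborhood of a given regular copula, when the institution has a given Pareto-type margin with finite mean and the margin of the system is unknown. If $k\asymp n^\iota$ with $\iota$ above an explicit threshold, then $k^{3/2}/n$ is the optimal rate for CoVaR, and the optimal rate for CoES is slower by a power of $n$. The obstruction is the unknown Value-at-Risk of the system. When it is known, the empirical CoVaR attains the rate $k/\sqrt n$.

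We also characterize the lower and upper limits of CoES/CoVaR, assuming only continuous margins, tail dependence and an extreme value index $\gamma\in(0,1)$. They lie between two Pareto expectiles, and the upper limit is at least $1/(1-\gamma)$. There is no other restriction.

## 1 Introduction

Measures of systemic risk describe how an institution fares when the whole market suffers a large loss. The best known is the CoVaR of Adrian and Brunnermeier (2016). We use the version of Girardi and Ergün (2013), together with the corresponding CoES (see Nolde and Zhang, 2020). Let $X$ and $Y$ be the losses of the institution and of the system, with continuous margins $F_X$ and $F_Y$. Let $\mathrm{VaR}_Y(\tau)$ be the $\tau$-quantile of $Y$. Then $\mathrm{CoVaR}_{X|Y}(\tau)$ is the $\tau$-quantile of $X$ given $Y\ge \mathrm{VaR}_Y(\tau)$, and

$$
\mathrm{CoES}_{X|Y}(\tau)=\mathbb E\big[X\mid X\ge \mathrm{CoVaR}_{X|Y}(\tau),\ Y\ge \mathrm{VaR}_Y(\tau)\big]. \tag{1.1}
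$$

For $\tau$ close to one, inference rests on extreme value theory. Nolde et al. (2022) obtain a consistent estimator of CoVaR from a parametric tail copula. Das and Fasen-Hartmann (2023) derive the asymptotic behavior of CoVaR under multivariate regular variation, with additional uniform convergence conditions in the boundary cases. Wang et al. (2026) and Zhong (2026) treat asymptotic independence. Lower bounds are classical for the tail index (Hall and Welsh, 1984; Novak, 2014) and for the tail dependence function (Drees and Huang, 1998). We know of no published counterpart for CoVaR and CoES at intermediate levels.

The closest work is Zhong and Hou (2025). From a sample of size $n$, they estimate both measures nonparametrically at the level $1-k/n$ and then extrapolate. Their second-order condition has exponents $\alpha$ and $\beta$, and they take $k=O(n^\iota)$ with

$$
\frac23<\iota<\frac{2(\alpha+\beta)}{2(\alpha+\beta)+1}. \tag{1.2}
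$$

They state Gaussian limits at the unusual rate $k^{3/2}/n$. These limits are proportional to the partial derivative $R_2(0,1)$ of the tail copula, which they assume to be positive. However, $R(0,y)=0$ for all $y$, so $R_2(0,1)=0$ always. It is therefore unclear whether $k^{3/2}/n$ has any statistical meaning. Three of their four CoES estimators also use the relation $\mathrm{CoES}/\mathrm{CoVaR}\to1/(1-\gamma)$, which their Proposition 2.1 states without any second-order condition.

This paper determines how far the rate and the relation can be improved.

First, we find the minimax errors of both measures over a second-order neighborhood of a regular copula. We assume that $\beta<1$, that the Pareto-type margin $F_X$ is given, and that $F_Y$ is unknown. For CoVaR the relative error has order

$$
\min\big\{(k/n)^{\chi},\ n/k^{3/2}\big\}
$$

with an explicit $\chi\ge0$. So $k^{3/2}/n$ is a real barrier for all estimators. The reason is simple. About $k^2/n$ observations determine CoVaR, while about $\sqrt k$ observations lie too close to $\mathrm{VaR}_Y$ to be classified as distressed or not. The quotient of these numbers is $n/k^{3/2}$. For $k\asymp n^\iota$, this barrier never binds inside the range (1.2). Beyond the exponent at which it starts to bind, CoES is polynomially harder to estimate than CoVaR.

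Second, we find all possible lower and upper limits of CoES/CoVaR, for any nonzero tail copula and any continuous margins such that $X$ has extreme value index $\gamma\in(0,1)$. The limit $1/(1-\gamma)$ is guaranteed exactly when $R_1(0,1)=1$. In a two-factor model with $\gamma=1/3$, the limit is $2$ instead of $3/2$.

The paper is organized as follows. Section 2 introduces the framework. Sections 2.1 and 2.2 give the lower and upper bounds, and Section 2.3 treats the ratio. Section 3 works out four models, and Section 4 concludes. All proofs are in the supplementary material at the end.

## 2 Methodologies

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Put $U=\overline F_X(X)$ and $V=\overline F_Y(Y)$, where $\overline F=1-F$. The joint distribution function $C$ of $(U,V)$ is called the copula. We use the version $\partial_1C(u,v)=\mathbb P(V\le v\mid U=u)$ and ignore null sets of values of $u$. We write $p=1-\tau$ and

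$$
T_1=T_1(p)=\mathrm{CoVaR}_{X|Y}(1-p),\qquad T_2=T_2(p)=\mathrm{CoES}_{X|Y}(1-p).
$$

The tail copula is $R(x,y)=\lim_{t\to\infty}tC(x/t,y/t)$. By homogeneity,

$$
\theta:=R_1(0,1)=\lim_{y\to\infty}R(1,y)\in[0,1];
$$

see Bücher and Dette (2013). We have $\theta>0$ unless $R\equiv0$.

Fix $\alpha>0$ and $\beta\in[0,1)$, and define

$$
w(u,v)=v^{1+\alpha}\min\{1,(u/v)^\beta\}.
$$

This weight is nondecreasing in both arguments. Assumption 2.1(b) of Zhong and Hou (2025), a condition of the type used by Cai et al. (2015), amounts to

$$
\sup_{0<u,v\le1}|C(u,v)-R(u,v)|/w(u,v)<\infty \tag{2.1}
$$

with $\alpha>1$ and $\beta>\gamma$. We use the same weight to define a neighborhood of a reference copula $C_0$.

**Assumption 2.1.** There are constants $\gamma\in(0,1)$, $\kappa\ge0$, $\lambda\in(0,1/2]$ and $L\ge1$ such that:

(a) $X$ has a density with $f_X(x)\sim c_Xx^{-1-1/\gamma}$ as $x\to\infty$, for some $c_X>0$.

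(b) For $0<v\le\lambda$ and $0<u\le\lambda v$,
$$
\partial_1C_0(u,v)\ge\lambda,\qquad \lambda(u/v)^\kappa\le1-\partial_1C_0(u,v)\le L(u/v)^\kappa .
$$

(c) $C_0(u,v')-C_0(u,v)\le Lu(v'-v)/v$ for all $u$ and all $0<v\le v'\le\lambda$.

Condition (b) describes how likely the system is to escape distress when the institution suffers a much rarer loss. The case $\kappa=0$ corresponds to $0<\theta<1$, and $\kappa>0$ corresponds to $\theta=1$. Condition (c) asks for smoothness in the conditioning level. Section 3 verifies both for standard models.

Fix $K>0$. Let $\mathcal P$ be the set of all laws with first margin $F_X$, an arbitrary continuous second margin, and a copula satisfying

$$
|C-C_0|\le Kw\quad\text{on }(0,1]^2, \tag{2.2}
$$

$$
C(u',v)-C(u,v)\ge\tfrac\lambda2(u'-u)\quad\text{for }0\le u\le u'\le\tfrac\lambda2v,\ \ v\le\tfrac\lambda2 . \tag{2.3}
$$

Condition (2.3) excludes flat parts of the conditional distribution, which would make a lower bound for a quantile trivial. If $C_0$ satisfies (2.1), then so does every member of $\mathcal P$, with the same $R$.

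To describe the errors, put

$$
\zeta=\frac{\alpha\kappa}{1+\alpha+\kappa-\beta},\qquad \chi=\max\{2\zeta,\ \alpha+\beta-1\},\qquad \varepsilon=(np^3)^{-1/2},
$$

$$
h_0(s)=\min\{p^{2\zeta}s^{1+\zeta},\ p^{\alpha+\beta-1}s^\beta\},\qquad h(s)=\min\{h_0(s),\varepsilon\},
$$

and

$$
r_1=h(1)=\min\{p^\chi,\varepsilon\},\qquad r_2=\int_0^1h(s)s^{-1-\gamma}\,ds. \tag{2.4}
$$

At $p=k/n$ we have $\varepsilon=n/k^{3/2}$.

### 2.1 Lower bounds for all estimators

An estimator is any measurable function of the sample. It may depend on $F_X$, on $C_0$ and on all constants above.

**Theorem 2.1.** *Let Assumption 2.1 hold, let $p=p_n\to0$, and let $j\in\{1,2\}$.*

*(a) There is $c_0>0$ such that, for all large $n$,*
$$
\inf_{\widehat T}\ \sup_{P\in\mathcal P}\ P^n\big(|\widehat T/T_j-1|>c_0r_j\big)>\tfrac13 .
$$

*(b) Let $\widehat T_n$ be any sequence of estimators and let $\omega_n=o(r_j)$. There is a single law $P\in\mathcal P$ such that*
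$$
P^n\big(|\widehat T_n/T_j-1|>\omega_n\big)>\tfrac13\quad\text{for infinitely many }n .
$$
*If $C_0$ has a density, then $P$ can be chosen with a joint density.*

By part (b), the rates cannot be improved even in a limit theorem stated for each fixed law in $\mathcal P$.

### 2.2 Upper bounds and the intermediate estimators

Let $p=k/n$, $M=k^2/n$ and $m=\lceil M\rceil$. Take the $k+1$ observations with the largest values of $Y$, and let $X^*_1\ge X_2^*\ge\cdots$ be their $X$-values. The intermediate estimators of Zhong and Hou (2025) are

$$
\widehat T_1=X^*_m,\qquad \widehat T_2=\frac1M\sum_{i=1}^mX_i^* . \tag{2.5}
$$

They use neither $F_X$ nor $C_0$. Define

$$
q_1=M^{-1/2}=\frac{\sqrt n}{k},\qquad
q_2=\begin{cases}M^{-1/2},&\gamma<1/2,\\ M^{-1/2}\log M,&\gamma=1/2,\\ M^{\gamma-1},&\gamma>1/2.\end{cases}
$$

**Theorem 2.2.** *Under Assumption 2.1, the following bounds hold uniformly over $\mathcal P$, for $j=1,2$.*

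*(a) For every sequence $p\to0$ there are estimators, depending on $F_X$, $C_0$ and the constants, with $\widetilde T_j/T_j-1=O_{\mathbb P}(r_j)$.*

*(b) If $p=k/n\to0$ and $k/\sqrt n\to\infty$, then $\widehat T_j/T_j-1=O_{\mathbb P}(r_j+q_j)$.*

*(c) The bound in (b) improves to $O_{\mathbb P}(q_j)$ in each of two situations. In the first, the observations in (2.5) are selected by the true condition $Y_i\ge\mathrm{VaR}_Y(1-p)$. In the second, $k$, and with it the target level, is drawn uniformly from $\{k_0,\dots,2k_0-1\}$ independently of the sample, where $k_0/n\to0$ and $k_0/\sqrt n\to\infty$.*

Thus $r_1$ and $r_2$ are the minimax relative errors over $\mathcal P$. For polynomial $k$ they take the following form.

**Corollary 2.1.** *Let Assumption 2.1 hold, and let $p=k/n$ with $k\asymp n^\iota$ and $1/2<\iota<1$. Put*
$$
\iota_0=\frac{2\chi+1}{2\chi+2},\qquad \iota^*=\frac{2\chi+2}{2\chi+3}.
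$$

*(a) The minimax error for CoVaR has order $(k/n)^\chi$ if $\iota\le\iota^*$, and order $n/k^{3/2}$ if $\iota\ge\iota^*$. The estimator $\widehat T_1$ attains it when $\iota\ge\iota_0$.*

*(b) If $\iota>\iota^*$, the minimax error for CoES exceeds $n/k^{3/2}$ by at least a positive power of $n$. If $\iota\le\iota^*$ and $\beta>\gamma$, it has the same order as for CoVaR. The estimator $\widehat T_2$ attains it when $\iota\ge\iota_0$ and $\gamma<1/2$.*

*(c) If $\kappa\le\alpha+\beta-1$, then $\iota^*$ is the upper endpoint of (1.2).*

*(d) If $\kappa=0$ and $\alpha+\beta\le1$, then $\iota^*=2/3$. The minimax errors then have orders $\min\{1,n/k^{3/2}\}$ and $\min\{1,n/k^{3/2}\}^{1-\gamma}$, and the estimators (2.5) attain them for every $\gamma\in(0,1)$.*

Both endpoints of (1.2) therefore appear as transition points of the minimax error. Inside that range, $\widehat T_1$ converges polynomially faster than $k^{3/2}/n$.

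**Remark 2.1.** Since $q_1=\varepsilon\sqrt p$, Theorem 2.2(c) shows that for $\iota>\iota_0$ the unknown margin of $Y$ costs a power of $n$. In the usual theory of the empirical tail copula, unknown margins change the limit law but not the rate (see Bücher and Dette, 2013). Part (c) also shows that, for each law, this loss is confined to a vanishing fraction of the levels. By Theorem 2.1, any prescribed sequence of levels can be among them.

### 2.3 On the ratio of CoES to CoVaR

We now drop Assumption 2.1 and all second-order conditions. Let $Z$ be a Pareto variable with $\mathbb P(Z>z)=z^{-1/\gamma}$ for $z\ge1$. Its mean is $e_0=1/(1-\gamma)$. The function

$$
e\mapsto \mathbb E(Z-e)_+\big/\,\mathbb E(e-Z)_+
$$

decreases continuously from $\infty$ to $0$ on $(1,\infty)$ and equals $1$ at $e_0$. Let $e_-(\theta)$ and $e_+(\theta)$ be the points where it equals $1/\theta$ and $\theta$, respectively. These are the expectiles of $Z$ at the levels $\theta/(1+\theta)$ and $1/(1+\theta)$.

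**Theorem 2.3.** *Let $F_X$ and $F_Y$ be continuous, and let $\overline F_X$ be regularly varying with index $-1/\gamma$, where $\gamma\in(0,1)$. Let $R$ be a tail copula with $\theta=R_1(0,1)>0$. There is a law with these margins and this tail copula for which*
$$
\liminf_{\tau\uparrow1}\frac{\mathrm{CoES}_{X|Y}(\tau)}{\mathrm{CoVaR}_{X|Y}(\tau)}=y_-,\qquad
\limsup_{\tau\uparrow1}\frac{\mathrm{CoES}_{X|Y}(\tau)}{\mathrm{CoVaR}_{X|Y}(\tau)}=y_+
$$
*if and only if*
$$
e_-(\theta)\le y_-\le y_+\le e_+(\theta)\qquad\text{and}\qquad y_+\ge\frac1{1-\gamma}. \tag{2.6}
$$

In particular, the possible limits form exactly the interval $[1/(1-\gamma),e_+(\theta)]$. Whenever the ratio converges to a value other than $1/(1-\gamma)$, that multiplier understates CoES. For $\gamma=1/2$ the expectiles are $e_-=1+\theta^{1/2}$ and $e_+=1+\theta^{-1/2}$.

**Remark 2.2.** Read without the impossible requirement $R_2(0,1)>0$, Proposition 2.1 of Zhong and Hou (2025) holds for all laws with tail copula $R$ if and only if $\theta=1$. Its conclusion does hold under (2.1) with $\alpha+\beta>1$, as noted after Lemma A.2. Their limit theorems assume this stronger condition, so Theorem 2.3 does not affect the use of the multiplier there.

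## 3 Model Study

The first three models satisfy Assumption 2.1(b) and (c) with $\lambda$ small. The fourth attains the upper bound in Theorem 2.3.

**An arbitrary tail copula with $0<\theta<1$.** Any tail copula $R$ is the distribution function of a measure whose margins are dominated by Lebesgue measure. Keep this measure on $[0,1/2]^2$. Pair the missing mass of each margin on $[0,1/2]$ with an independent uniform variable on $[1/2,1]$, and spread the mass $R(1/2,1/2)$ uniformly on $[1/2,1]^2$. This gives a copula $C_R$ equal to $R$ on $[0,1/2]^2$.

Since $R$ is concave, $\partial_1R(u,v)\to\theta$ as $u/v\to0$. Hence (b) holds with $\kappa=0$. Condition (c) follows from $R(u,v')\le(v'/v)R(u,v)$. Moreover, $C_R$ satisfies (2.1) whenever $1-R(x,1)=O(x^{-\alpha})$ as $x\to\infty$. Taking $u=1$ shows that this is necessary for any copula to satisfy (2.1). So our bounds cover every tail copula with $0<\theta<1$ that is compatible with (2.1).

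**The bivariate Pareto model.** One of the simulation models of Zhong and Hou (2025) has $C_0(u,v)=(u^{-2}+v^{-2}-1)^{-1/2}$. Here
$$
\partial_1C_0=\{1+u^2(v^{-2}-1)\}^{-3/2},\qquad \partial_2C_0=(C_0/v)^3\le u/v,
$$
so the conditions hold with $\kappa=2$.

**The Student-$t$ copula.** Let $|\rho|<1$, and let $t_\nu$ be the Student distribution function. With $x=t_\nu^{-1}(u)$ and $y=t_\nu^{-1}(v)$,
$$
\partial_1C_0(u,v)=t_{\nu+1}\left((y-\rho x)\sqrt{\frac{\nu+1}{(1-\rho^2)(\nu+x^2)}}\right).
$$
For $u\le v\le1/4$ the argument is bounded, so (b) holds with $\kappa=0$. On the same region the symmetric formula gives $\partial_2C_0=O(|y/x|^{\nu+1})=O(u/v)$, which yields (c).

**A two-factor model.** Let $Z_1,Z_2$ be independent Fréchet variables with $\mathbb P(Z_1>z)\sim\theta z^{-1/\gamma}$ and $\mathbb P(Z_2>z)\sim(1-\theta)z^{-1/\gamma}$. Put
$$
X=\max\{Z_1,Z_2\},\qquad Y=\max\{Z_1,b\sqrt{Z_2}\}.
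$$
The institution's own shock reaches the market through a square root, a form familiar from models of price impact (Gabaix et al., 2006). For every $b>0$ the tail copula is $\min\{\theta x,y\}$, which is linear near $(0,1)$.

Let $x=\mathrm{VaR}_X(1-sp^2)\sim(sp^2)^{-\gamma}$ and $y=\mathrm{VaR}_Y(1-p)\sim(\theta/p)^\gamma$. Then
$$
C(sp^2,p)=\mathbb P(Z_1>x)+\mathbb P\big(Z_2>\max\{x,y^2/b^2\}\big)+O(p^3),
$$
so $C(sp^2,p)/p^2\to\theta s+(1-\theta)\min\{s,b^{2/\gamma}\theta^{-2}\}$.

Take $\gamma=1/3$, $\theta=1/5$ and $b=60^{-1/6}$. Lemma A.2 applies with $\phi=1$ on $(0,1/8)$ and $\phi=1/5$ on $(1/8,1)$. It gives
$$
\mathrm{CoES}_{X|Y}(\tau)/\mathrm{CoVaR}_{X|Y}(\tau)\to2=e_+(1/5),
$$
whereas $1/(1-\gamma)=3/2$.

## 4 Conclusion

Near a regular copula, the rate $k^{3/2}/n$ measures the cost of not knowing the VaR of the system. It is optimal for CoVaR when $\iota\ge\iota^*$ and unattainable for CoES when $\iota>\iota^*$. Under first-order conditions alone, the asymptotic ratio of the two measures is restricted exactly by (2.6).

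Two questions are not settled here. We have not treated $\beta\ge1$. Also, when $r_j=o(q_j)$, and at levels beyond the sample, our matching estimators use $F_X$ and $C_0$. The lower bounds remain valid when these are unknown, but need not be sharp in those regimes.

## Supplementary Material

We write $\|\cdot\|$ for the total variation distance, and $\lesssim$ and $\asymp$ for bounds up to constants.

### A.1 Preliminaries

Put $Q(u)=\mathrm{VaR}_X(1-u)$ and $\Gamma_p(s)=C(sp^2,p)/p^2$. The function $\Gamma_p$ is nondecreasing and 1-Lipschitz, and $\Gamma_p(0)=0$. The number $\sigma_p=\overline F_X(T_1)/p^2$ solves $\Gamma_p(\sigma_p)=1$. If $T_1>0$, then

$$
T_2=\int_0^\infty\min\big\{1,\Gamma_p(\overline F_X(x)/p^2)\big\}\,dx. \tag{A.1}
$$

From here to the end of Section A.3, Assumption 2.1 holds, $S=4/\lambda$, and $p$ is small. Under (2.3), the slope of $\Gamma_p$ on $[0,S]$ lies in $[\lambda/2,1]$. Hence $\sigma_p\in[1,S/2]$ and $T_1=Q(\sigma_pp^2)$.

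Near zero, $Q(u)\asymp u^{-\gamma}$ and $-Q'(u)\asymp u^{-1-\gamma}$. Thus, for every measurable $g\ge0$,

$$
\int_{Q(Sp^2)}^\infty g(\overline F_X(x)/p^2)\,dx\asymp Q(p^2)\int_0^Sg(s)s^{-1-\gamma}\,ds. \tag{A.2}
$$

In particular, $T_1\asymp T_2\asymp Q(p^2)$, and

$$
|Q(sp^2)-Q(s'p^2)|\asymp Q(p^2)|s-s'|\quad\text{for }s,s'\in[1/2,S]. \tag{A.3}
$$

The function $h(s)/s^{1+\zeta}$ is nonincreasing and at most one. Therefore

$$
h(S)\lesssim r_1\lesssim r_2\lesssim1,\qquad \int_0^Sh(s)s^{-1-\gamma}\,ds\lesssim r_2. \tag{A.4}
$$

Finally, let $\psi(u)=u^{(1+\kappa-\beta)/(1+\alpha+\kappa-\beta)}$. Both $\psi(u)$ and $u/\psi(u)$ tend to zero with $u$, and

$$
(u/\psi(u))^\kappa=u^\zeta,\qquad w(u,\psi(u))=u^{1+\zeta}. \tag{A.5}
$$

### A.2 Proof of Theorem 2.1

We use Le Cam's two-point method (see Tsybakov, 2009). Lower bounds at a single law, built from perturbations at many scales, are familiar in nonparametric regression (Antos et al., 2000).

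Call a copula $C$ *$\ell$-regular* if both of the following hold:

1. $\partial_1C(u,v)\ge\ell$ and $1-\partial_1C(u,v)\ge\ell(u/v)^\kappa$ for $v\le\ell$ and $u\le\ell v$.
2. For some $L'<\infty$ and $v_*>0$, we have $C(u,v')-C(u,v)\le L'u(v'-v)/v$ for all $u$ and all $v\le v'\le v_*$.

**Lemma A.1.** *Let $\lambda/2\le\ell'<\ell\le\lambda$ and $K'>0$. Let $P$ have first margin $F_X$, a continuous second margin and an $\ell$-regular copula $C$. There is $c'>0$ with the following property. For all small $p$ and all $n$, there are laws $P^\pm$ with first margin $F_X$, continuous second margins and $\ell'$-regular copulas $C^\pm$, such that*
$$
|C^\pm-C|\le K'w,\qquad \|P^\pm-P\|\le p^2,\qquad \|(P^+)^n-(P^-)^n\|\le\tfrac14,
$$
$$
T_j(P^+)/T_j(P^-)\ge1+c'r_j\qquad(j=1,2).
$$
*If $P$ has a density, then so do $P^\pm$.*

*Proof.* We choose a small $c\in(0,1/4)$ first and then take $p$ small. In Steps 1–3, the implied constants do not depend on $c$, $p$ or $n$. Define
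$$
H(u)=cp^2h(\min\{u/p^2,1\}),\qquad \delta=H(1)=cp^2r_1 .
$$
For $u\le p^2$ we have $H(u)=c\min\{u^{1+\zeta},w(u,p),\sqrt{p/n}\}$. Hence $H$ is absolutely continuous, and

$$
H'(u)\le c(1+\zeta)u^\zeta,\qquad \delta\le c\min\{p^2,\ p^{1+\alpha},\ \sqrt{p/n}\}. \tag{A.6}
$$

*Step 1: construction.* Let $\mu$ be the law of $(U,V)$ under $P$, and let $\mu_u$ be the conditional law of $V$ given $U=u$. We change only these conditional laws, so $U$ remains uniform.

First we move mass $\delta$, carrying very large values of $X$, into a narrow window:
$$
\mu_u^-=\mu_u+H'(u)\big\{\mathrm{Unif}(p+\delta,p+2\delta)-\mu_u(\,\cdot\mid V>\psi(u))\big\}.
$$
This changes nothing for $u>p^2$. For $u\le p^2$, regularity and (A.5) give $\mu_u(V>\psi(u))\ge\ell u^\zeta$. So the subtracted measure is at most $c(1+\zeta)\ell^{-1}\mu_u$.

Next we shift the $p$-quantile of $V$ across the window. Put $I=(\ell p/2,\ell p]$ and $J=(\ell^2p/4,p]$. Then
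$$
\mu(I\times J)\ge\ell^2p/2-\ell^2p/4=\ell^2p/4 .
$$
Let $t=3\delta/\mu(I\times J)$, so that $t\lesssim\delta/p$. For $u\notin I$ put $\mu_u^+=\mu_u^-$. For $u\in I$, where $\mu_u^-=\mu_u$, put
$$
\mu_u^+=\mu_u-t\,\mu_u(\,\cdot\cap J)+t\,\mu_u(J)\,\mu_u(\,\cdot\mid V>2p).
$$
This moves mass $3\delta$ from $\{V\le p\}$ to $\{V>2p\}$. Both constructions give probability measures, with

$$
\mu_u^\pm\ge(1-O(c))\mu_u,\qquad \mu^\pm\le\mu\ \text{ on }\{V\le p\}. \tag{A.7}
$$

Let $P^\pm$ be the image of $\mu^\pm$ under $(u,v)\mapsto(Q(u),\mathrm{VaR}_Y(1-v))$, where the quantile is that of $P$. Then $\|P^\pm-P\|\le4\delta\le p^2$, and absolute continuity is preserved.

Let $D^\pm$ be the distribution function of $\mu^\pm$, and put $G^\pm(v)=D^\pm(1,v)$. The function $G^\pm$ is continuous and strictly increasing, and both coordinate maps above are strictly decreasing. So $P^\pm$ has continuous margins, and

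$$
C^\pm(u,G^\pm(v))=D^\pm(u,v). \tag{A.8}
$$

*Step 2: the two samples are close.* For $u\in I$ we have $\mu_u(V>2p)\ge\ell(\ell/4)^\kappa$. Hence $|d\mu^+/d\mu^--1|\lesssim t\,\mathbf 1\{U\in I\}$. By (A.6), the chi-square divergence $\mathcal D$ satisfies
$$
\mathcal D\lesssim t^2p\lesssim\delta^2/p\le c^2/n .
$$
The distance between the product laws is at most $\frac12\{(1+\mathcal D)^n-1\}^{1/2}$. This is below $1/4$ for small $c$.

*Step 3: the copulas.* We claim that $|D^\pm-C|\lesssim cw$. Three changes affect the rectangle $[0,u]\times[0,v]$.

- The mass removed in the first move has $U\le u':=\min\{u,\psi^{-1}(v)\}$. By (A.5), it is at most $H(u')\le cw(u',\psi(u'))\le cw(u,v)$.
- The window contributes only if $v>p$. Its contribution is then at most $H(u)\le cw(u,p)\le cw(u,v)$.
- The second move matters only if $u>\ell p/2$ and $v>\ell^2p/4$. It then changes the mass by at most $3\delta\le3cp^{1+\alpha}\lesssim cw(u,v)$.

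This proves the claim. Write $\tilde v=G^\pm(v)$. Taking $u=1$ gives $|\tilde v-v|\lesssim cv^{1+\alpha}$, so $\tilde v/v=1+O(c)$. Also $|\tilde v-v|\le p^2$.

For $v\le v_*/2$, regularity and the Lipschitz property of copulas give
$$
|C(u,\tilde v)-C(u,v)|\lesssim\min\{1,u/v\}\,cv^{1+\alpha}\le cw(u,v).
$$
For $v>v_*/2$, the same difference is at most $\min\{u,p^2\}\le u^\beta p^{2(1-\beta)}$. Since $\beta<1$, this is at most $cw(u,v)$ for small $p$. By (A.8), we obtain $|C^\pm-C|\lesssim cw$. So $|C^\pm-C|\le K'w$ for small $c$.

Next, $\partial_1C^\pm(u,\tilde v)=\mu_u^\pm(V\le v)$. Together with (A.7) and $\tilde v/v=1+O(c)$, this gives the first condition of $\ell'$-regularity for small $c$. By (A.7) we also have $\tilde v'-\tilde v\ge(v'-v)/2$. So, for $v\le v'\le p$,
$$
C^\pm(u,\tilde v')-C^\pm(u,\tilde v)\le C(u,v')-C(u,v)\le4L'u(\tilde v'-\tilde v)/\tilde v .
$$
This is the second condition.

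*Step 4: separation.* Define $v^\pm$ by $G^\pm(v^\pm)=p$. We have
$$
G^-(p+\delta)\ge p,\qquad G^+(p+2\delta)\le p+2\delta+\delta-3\delta=p .
$$
So the window lies between $v^-$ and $v^+$. The measures $\mu^\pm$ agree on $\{U\le\ell p/2\}$. Therefore $C^+(u,p)-C^-(u,p)\ge H(u)$ for $u\le\ell p/2$, and in particular

$$
\Gamma_p^+(s)-\Gamma_p^-(s)\ge c\,h(\min\{s,1\}),\qquad 0\le s\le S. \tag{A.9}
$$

At $s=\sigma_p^+\ge1$ this gives $\Gamma_p^-(\sigma_p^+)\le1-cr_1$. Since $\Gamma_p^-$ is 1-Lipschitz, $\sigma_p^--\sigma_p^+\ge cr_1$. Now (A.3) proves the assertion for $T_1$.

For $T_2$, the difference of the integrands in (A.1) is nonnegative everywhere. For $s\le1$ it is at least $ch(s)$, because $\Gamma_p^+(s)\le s\le1$. By (A.2),
$$
T_2(P^+)-T_2(P^-)\gtrsim cQ(p^2)r_2 . \qquad\blacksquare
$$

*Proof of part (a).* Apply the lemma to a law with copula $C_0$, with $\ell=\lambda$, $\ell'=\lambda/2$ and $K'=K$. Then $P^\pm\in\mathcal P$. Since $r_j$ is bounded, the two intervals $T_j(P^\pm)\,[1-c_0r_j,1+c_0r_j]$ are disjoint for small $c_0$. For any estimator, the two error probabilities therefore sum to at least $3/4$. One of them exceeds $1/3$. ∎

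*Proof of part (b).* Fix $n$ with $p_n$ small. Two laws in $\mathcal P$ at distance $d$ have copulas within $2d$ of each other. Hence $T_1$ is continuous on $\mathcal P$ by (2.3), and $T_2$ is continuous by (A.1) and dominated convergence. By Fatou's lemma, the set
$$
\mathcal O_n=\big\{P\in\mathcal P:\ P^n(|\widehat T_n/T_j-1|>\omega_n)>1/3\big\}
$$
is open in $\mathcal P$.

Start with a law $P_0$ that has copula $C_0$ and an absolutely continuous second margin. Put $\lambda_i=\lambda(1+2^{-i})/2$, $n_0=0$ and $\varrho_0=1$.

Given $P_{i-1}$, apply the lemma with $\ell=\lambda_{i-1}$, $\ell'=\lambda_i$ and $K'=2^{-i}K$. Since $\omega_n=o(r_j)$, the argument of part (a) shows that one of the two resulting laws lies in $\mathcal O_n$, for every large $n$. Choose such an $n_i>n_{i-1}$ with
$$
p_{n_i}^2\le2^{-i}\min_{l<i}\varrho_l ,
$$
and call that law $P_i$. Choose $\varrho_i>0$ so that the closed ball of radius $\varrho_i$ around $P_i$ in $\mathcal P$ lies in $\mathcal O_{n_i}$.

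The sequence $P_i$ converges in total variation to a law $P$, and $\|P-P_i\|\le\varrho_i$ for all $i$. The first margin, continuity of the second margin, absolute continuity, (2.2) and (2.3) all pass to the limit. So $P\in\mathcal O_{n_i}$ for every $i\ge1$. ∎

### A.3 Proofs of Theorem 2.2 and Corollary 2.1

*A deterministic bound.* There is $K_1$ such that, on $\mathcal P$,

$$
|C(sp^2,v)-C_0(sp^2,v)|\le K_1p^2h_0(s)\quad\text{for }s\le S,\ \ p/2\le v\le2p. \tag{A.10}
$$

To see this, put $u=sp^2$, so that $p^2h_0(s)=\min\{u^{1+\zeta},w(u,p)\}$. The bound by a multiple of $w(u,p)$ follows from (2.2). If $v\le\psi(u)$, then also $w(u,v)\le u^{1+\zeta}$ by (A.5). If $v>\psi(u)$, then both $C(u,v)$ and $C_0(u,v)$ lie between $u$ and
$$
C_0(u,\psi(u))-Ku^{1+\zeta}\ge u-(L+K)u^{1+\zeta}.
$$
The last inequality comes from integrating Assumption 2.1(b). This proves (A.10).

*A stochastic bound.* Suppose that $np\to\infty$. Put $k=\lfloor np\rfloor$ and $M=np^2$. Let $\hat v$ be the $(k+1)$-th smallest of the $V_i$, and define
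$$
\widehat\Gamma(s)=\frac1M\#\{i:U_i\le sp^2,\ V_i\le\hat v\},
$$
$$
W_v(s)=\frac1M\big[\#\{i:U_i\le sp^2,\ V_i\le v\}-nC(sp^2,v)\big].
$$
The function $\widehat\Gamma$ depends on the $Y_i$ only through their ranks.

For fixed $v$, the count in $W_v(s)$ is binomial with mean at most $Ms$. So $\mathbb E|W_v(s)|\le\min\{2s,\sqrt{s/M}\}$. As a process in $s$, the count has the law of $N(C(sp^2,v))$, where $N(x)$ counts the points of a uniform sample of size $n$ in $[0,x]$. Doob's inequality for the martingale $(N(x)-nx)/(1-x)$ gives the first bound below, and integration gives the second:

$$
\mathbb E\sup_{s\le S}|W_v(s)|\lesssim M^{-1/2},\qquad \mathbb E\int_0^S|W_v(s)|s^{-1-\gamma}\,ds\lesssim q_2\quad(M\ge2). \tag{A.11}
$$

The variable $\hat v$ has a beta distribution, and $\mathbb E(\hat v-p)^2\le3p/n$. Fix $B\ge1$ and put $d=B\sqrt{p/n}$, so that $d\le p/2$ eventually. The event $\mathcal E=\{|\hat v-p|\le d\}$ has probability at least $1-3/B^2$. It therefore suffices to prove each bound on $\mathcal E$, with constants depending on $B$.

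On $\mathcal E$, monotonicity in $v$ gives

$$
|\widehat\Gamma(s)-\Gamma_p(s)|\le\Delta(s)+|W_{p-d}(s)|+|W_{p+d}(s)|, \tag{A.12}
$$

where
$$
\Delta(s)=\{C(sp^2,p+d)-C(sp^2,p-d)\}/p^2 .
$$
The Lipschitz property gives $\Delta(s)\le2B\varepsilon$. By (A.10) and Assumption 2.1(c), also $\Delta(s)\le2K_1h_0(s)+4LBs/\sqrt{np}$. Hence

$$
\Delta(s)\lesssim h(s)+s/\sqrt{np}\quad\text{for }s\le S. \tag{A.13}
$$

*Proof of part (a).* Let $\Gamma_p^0$ be the function $\Gamma_p$ of $C_0$. If $\varepsilon\ge1$, put $\widetilde\Gamma=\Gamma_p^0$. In this case $h_0\lesssim h$ on $[0,S]$.

If $\varepsilon<1$, then $np>p^{-2}$, so the stochastic bound applies. Let $\widetilde\Gamma(s)$ be the point of the interval $\Gamma_p^0(s)\pm K_1h_0(s)$ that is closest to $\widehat\Gamma(s)$. By (A.10),
$$
|\widetilde\Gamma-\Gamma_p|\le\min\{2K_1h_0,\ |\widehat\Gamma-\Gamma_p|\}.
$$
Since $M^{-1/2}\le\varepsilon$, (A.11) and (A.12) give $\sup_{s\le S}|\widehat\Gamma-\Gamma_p|=O_{\mathbb P}(\varepsilon)$.

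In both cases, therefore, $\sup_{0<s\le S}|\widetilde\Gamma(s)-\Gamma_p(s)|/h(s)=O_{\mathbb P}(1)$. Put $\tilde\sigma=\inf\{s\in[1,S]:\widetilde\Gamma(s)\ge1\}$, with $\inf\emptyset=S$, and define
$$
\widetilde T_1=Q(\tilde\sigma p^2),\qquad
\widetilde T_2=Q(Sp^2)+\int_{Q(Sp^2)}^\infty\min\{1,\widetilde\Gamma(\overline F_X(x)/p^2)\}\,dx .
$$
The slope bound gives $|\tilde\sigma-\sigma_p|\le(2/\lambda)\sup_{s\le S}|\widetilde\Gamma-\Gamma_p|$. Both assertions now follow from (A.1)–(A.4). ∎

*Proof of part (b).* Let $\hat\sigma=\inf\{s:\widehat\Gamma(s)\ge1\}$. Then $\widehat T_1=Q(\hat\sigma p^2)$ almost surely. On $\mathcal E$, (2.3) and (A.11) give
$$
\widehat\Gamma(S)\ge2-o_{\mathbb P}(1),\qquad \widehat\Gamma(1/2)\le1/2+o_{\mathbb P}(1).
$$
So we may assume that $\hat\sigma\in[1/2,S]$. The slope bound and (A.3) then give
$$
|\widehat T_1/T_1-1|\lesssim\sup_{s\le S}|\widehat\Gamma(s)-\Gamma_p(s)| .
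$$
Next,
$$
\widehat T_2=\int_0^\infty\min\{m/M,\widehat\Gamma(\overline F_X(x)/p^2)\}\,dx .
$$
Replacing $m/M$ by $1$ changes this by at most $\widehat T_1/M$. By (A.1), (A.2), (A.11) and (A.12), we obtain

$$
\Big|\frac{\widehat T_1}{T_1}-1\Big|\lesssim\Delta(S)+O_{\mathbb P}(q_1),\qquad
\Big|\frac{\widehat T_2}{T_2}-1\Big|\lesssim\int_0^S\frac{\Delta(s)}{s^{1+\gamma}}\,ds+O_{\mathbb P}(q_2). \tag{A.14}
$$

Now use (A.13), (A.4) and $k^{-1/2}\lesssim q_j$. ∎

*Proof of part (c).* If the true VaR is used, the same proof applies with $\hat v=p$ and $d=0$. Then $\Delta=0$.

If $k$ is random, (A.14) holds conditionally on $k$, uniformly in $k$. Each point lies in $O(B\sqrt{k_0})$ of the $k_0$ intervals $(p-d,p+d]$. Hence, for every $u$,
$$
\sum_k\{C(u,p+d)-C(u,p-d)\}\lesssim B\sqrt{k_0}\,u .
$$
Each summand is nondecreasing in $u$. Taking $u=4s(k_0/n)^2\ge sp^2$ shows that the average of $\Delta(s)$ over $k$ is $O(Bs/\sqrt{k_0})$. Markov's inequality in (A.14) completes the proof. ∎

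*Proof of Corollary 2.1.* We have $p^\chi\asymp n^{-\chi(1-\iota)}$, $\varepsilon\asymp n^{1-3\iota/2}$ and $q_1\asymp n^{1/2-\iota}$. Comparing exponents proves (a).

For (b), note that
$$
\min\{p^\chi s^{1+\zeta},\varepsilon\}\le h(s)\le p^\chi s^\beta\quad\text{for }s\le1 .
$$
If $\iota>\iota^*$, then $s_1=(\varepsilon/p^\chi)^{1/(1+\zeta)}$ tends to zero polynomially, and $r_2\ge\varepsilon(s_1^{-\gamma}-1)/\gamma$. If $\iota\le\iota^*$ and $\beta>\gamma$, then $r_2\lesssim p^\chi\asymp r_1$. If $\iota\ge\iota_0$ and $\gamma<1/2$, then $q_2=q_1\lesssim r_1\lesssim r_2$.

For (c), the inequality $2\zeta\le\alpha+\beta-1$ rearranges to $\kappa\le\alpha+\beta-1$.

In (d), $\chi=0$ and $h(s)=\min\{s,\varepsilon\}$ on $[0,1]$. So $r_2\asymp r_1^{1-\gamma}$. Also $q_1\le r_1$ and $q_2\lesssim q_1^{1-\gamma}$. ∎

### A.4 Proof of Theorem 2.3

Only the assumptions of Theorem 2.3 are used in this section.

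**Lemma A.2.** *Every sequence $p\to0$ has a subsequence along which $\Gamma_p$ converges locally uniformly. Any such limit $\Gamma$ has slope in $[\theta,1]$. Define $\sigma$ by $\Gamma(\sigma)=1$, and put $\phi(s)=\Gamma'(\sigma s)$. Along the subsequence, $\sigma_p\to\sigma$ and*
$$
\frac{T_2}{T_1}\to\Phi(\Gamma):=\frac{\int_0^1s^{-\gamma}\phi(s)\,ds}{\int_0^1\phi(s)\,ds}.
$$

*Proof.* Subsequential limits exist by the Arzelà–Ascoli theorem, and they are 1-Lipschitz. For $s<s'$ and fixed $y$, eventually $yp^2\le p$, and then
$$
\Gamma_p(s')-\Gamma_p(s)\ge\frac{C(s'p^2,yp^2)-C(sp^2,yp^2)}{p^2}\to R(s',y)-R(s,y).
$$
Letting $y\to\infty$ gives $\Gamma(s')-\Gamma(s)\ge\theta(s'-s)$. In particular, $\sigma_p\to\sigma\in[1,1/\theta]$ and $T_1\to\infty$. By (A.1),
$$
\frac{T_2}{T_1}=1+\int_1^\infty\Gamma_p\Big(\sigma_p\frac{\overline F_X(xT_1)}{\overline F_X(T_1)}\Big)dx\to1+\int_1^\infty\Gamma(\sigma x^{-1/\gamma})\,dx .
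$$
Dominated convergence applies because $\Gamma_p(s)\le s$ and, by Potter's bound, $\overline F_X(xT_1)/\overline F_X(T_1)\le2x^{-a}$ eventually, for all $x\ge1$ and any fixed $a\in(1,1/\gamma)$. By Fubini's theorem, the limit equals $\int_0^\sigma(s/\sigma)^{-\gamma}\,d\Gamma(s)=\Phi(\Gamma)$. ∎

Under (2.1) with $\alpha+\beta>1$, we have $\Gamma_p(s)=R(s,1/p)+O(p^{\alpha+\beta-1})\to\theta s$. The ratio then tends to $e_0$, as stated in Remark 2.2.

*Necessity of (2.6).* Since $\theta\le\phi\le1$, for every $e>1$ we have

$$
\theta\,\mathbb E(Z-e)_+-\mathbb E(e-Z)_+\le\int_0^1(s^{-\gamma}-e)\phi(s)\,ds\le\mathbb E(Z-e)_+-\theta\,\mathbb E(e-Z)_+ . \tag{A.15}
$$

Taking $e=e_-$ on the left and $e=e_+$ on the right gives $e_-\le\Phi(\Gamma)\le e_+$. The value $e_+$ is attained when $\phi$ steps from $1$ down to $\theta$ at $e_+^{-1/\gamma}$. The value $e_-$ is attained when $\phi$ steps from $\theta$ up to $1$ at $e_-^{-1/\gamma}$. This is the dual representation of expectiles (Bellini et al., 2014).

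It remains to show that $y_+\ge e_0$. We use the variational idea of Rockafellar and Uryasev (2002). Put
$$
A(p)=p^2T_2(p)=p^2T_1(p)+\mathbb E[(X-T_1(p))_+;\,V\le p].
$$
For $p'<p$ and any $z$,
$$
A(p')=\mathbb E[X;\,X\ge T_1(p'),\,V\le p']\le p'^2z+\mathbb E[(X-z)_+;\,V\le p].
$$
Choosing $z=T_1(p)$ gives
$$
A(p')\le A(p)-(p^2-p'^2)T_1(p).
$$
Let $y>y_+$ and $\varrho\in(0,1)$. For all small $p$ we have $T_1(p)\ge T_2(p)/y$, so
$$
A(\sqrt\varrho\,p)\le\{1-(1-\varrho)/y\}A(p).
$$
By Lemma A.2 and regular variation, $A(p)=p^{2(1-\gamma)+o(1)}$. Iterating the last inequality therefore gives $\varrho^{1-\gamma}\le1-(1-\varrho)/y$. Letting $\varrho\uparrow1$ yields $y\ge e_0$. Hence $y_+\ge e_0$.

*Sufficiency of (2.6).* If $\theta=1$, then $e_\pm=e_0$ and the copula $C_R$ of Section 3 works. Suppose that $\theta<1$, and let $(U,V)$ have copula $C_R$.

For $u\le1/2$ we have $\partial_1R(u,1/2)\le\theta$, so $\mathbb P(V>1/2\mid U=u)\ge1-\theta$. After an auxiliary randomization, there is thus an event $E\subset\{U\le1/2<V\}$ with $\mathbb P(E\mid U=u)=1-\theta$ for $u\le1/2$. Put
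$$
s_0=e_+^{-1/\gamma},\qquad \xi=\frac{s_0}{\theta+(1-\theta)s_0}.
$$

Let $f,g\ge0$ be measurable functions with $f+g\le1$. On $E$, replace $V$ by $U^{2/3}$ with probability $f(U)$, and by $\sqrt{U/\xi}$ with probability $g(U)$. Call the result $V^*$. It has no atoms, and for $u,v\le1/2$,
$$
\mathbb P(V^*\le v)=v+O(v^{3/2}),\qquad \mathbb P(U\le u,V^*\le v)=R(u,v)+O(v^{3/2}).
$$
So the copula of $(U,V^*)$ has tail copula $R$. We combine it with the given margins. The $p$-quantile of $V^*$ is $p(1+o(1))$, and therefore

$$
\Gamma_p(s)=\theta s+(1-\theta)\int_0^s\big[f(rp^2)+g(rp^2)\mathbf 1\{r\le\xi\}\big]\,dr+o(1). \tag{A.16}
$$

For $x\in[0,1]$, put $\Gamma^x(s)=\theta s+(1-\theta)x\min\{s,\xi\}$. The function $x\mapsto\Phi(\Gamma^x)$ is continuous. It equals $e_0$ at $x=0$ and, by the choice of $\xi$, equals $e_+$ at $x=1$. Since the corresponding $\phi$ is nonincreasing, Chebyshev's integral inequality gives $\Phi(\Gamma^x)\ge e_0$. Let $x_2$ be the first point where this function equals $y_+$.

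Put $z(u)=\sqrt{\log(1/u)}$. As $u\to0$, we have $z(u)\to\infty$ and $z(ru)-z(u)\to0$ for each $r>0$.

*Case $y_-\ge e_0$.* Let $x_1$ be the last point of $[0,x_2]$ with $\Phi(\Gamma^{x_1})=y_-$. Take $f=0$ and $g(u)=x_1+(x_2-x_1)\sin^2z(u)$. By (A.16), the subsequential limits of $\Gamma_p$ are exactly the functions $\Gamma^x$ with $x\in[x_1,x_2]$. By Lemma A.2, the limit points of the ratio form the interval $[y_-,y_+]$.

*Case $y_-<e_0$.* Choose $\theta'\in(\theta,1]$ with $e_-(\theta/\theta')=y_-$. Let $\bar z\in[0,2)$ be $z(u)$ modulo $2$, and take
$$
(f,g)=\begin{cases}\big(0,\ x_2\sin(\pi\bar z)\big),&\bar z<1,\\[2pt] \big((\bar z-1)\frac{\theta'-\theta}{1-\theta},\ 0\big),&\bar z\ge1.\end{cases}
$$
This pair is discontinuous only where $z(u)$ is an even integer.

Consider a sequence $p\to0$ along which $z(p^2)$ converges modulo $2$. If the limit is not zero, then $\Gamma_p$ tends to some $\Gamma^x$ with $x\in[0,x_2]$, or to a linear function. The resulting values of $\Phi$ fill $[e_0,y_+]$.

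If the limit is zero, define $u_p$ so that $z(u_p)$ is the even integer nearest to $z(p^2)$. Pass to a subsequence with $u_p/p^2\to s_*\in[0,\infty]$. Every such $s_*$ occurs. The limit $\Gamma$ has slope $\theta$ below $s_*$ and slope $\theta'$ above it. Its $\phi$ is nondecreasing, so $\Phi(\Gamma)\le e_0$. Applying (A.15) to $\phi/\theta'$, with $\theta/\theta'$ in place of $\theta$, gives $\Phi(\Gamma)\ge y_-$. Equality holds when $s_*/\sigma=y_-^{-1/\gamma}$. This value is attained, because $s_*/\sigma$ moves continuously from $0$ to $1$ as $s_*$ runs over $[0,1/\theta]$.

Hence the lower limit of the ratio is $y_-$ and the upper limit is $y_+$. ∎
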